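# HOW FAR CAN LINEAR TRANSFORMERS ADAPT TO TASK NOISE? EXACT OPTIMAL RISK AND THE LEAST FAVOURABLE NOISE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the noise level of in-context demonstrations changes from task to task, the natural benchmark is ridge regression tuned to each task's own noise. We determine how close linear transformers of arbitrary depth, width and number of heads can come to it. We assume Gaussian task vectors and noise, and allow any law of the noise variance with finite mean and any light-tailed input law. The optimal risk is the benchmark's risk *under a different noise law*, up to an error that vanishes with the context length, uniformly in the dimension. That law is the limit of the Gauss quadrature rules of the true law. When all moments exist, it is the least favourable law with those moments. An exact finite-sample identity also gives the optimal predictor, which interpolates ridge predictors at the quadrature nodes. Consequently, for a noise law with a density, linear transformers reach the benchmark if and only if the law is determined by its moments. The principle extends to several independent variance components. For isotropic Gaussian inputs in the proportional limit, we compute the optimal risk at every depth.

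## 1 Introduction

Linear regression is the standard test case for in-context learning (Garg et al., 2022; von Oswald et al., 2023). If the noise variance $\xi$ is drawn afresh for each task from a law $\Pi$, a good predictor has to infer its own regularization from the prompt. Vladymyrov et al. (2024) observed that trained deep linear transformers do this well. Anonymous (2026) solved the one-layer model, which adapts neither to $\xi$ nor to the empirical covariance, and compared it with population-tuned and task-wise oracle ridge. These results leave open whether enough layers close the gap to the oracle, and what the best model computes if they do not.

We answer both questions. Let $R_{\rm or}(\Pi)$ be the excess risk of task-wise oracle ridge. We show that, with $n$ demonstrations,

$$\inf_{\text{linear transformers }T}R(T)=R_{\rm or}(\Pi_\infty)+o(1)\qquad(n\to\infty),$$

where $\Pi_\infty$ is the limit of the Gauss quadrature rules of $\Pi$. The same $\Pi_\infty$ serves every dimension and every input law. Table 1 previews the consequences.

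Table 1: **What the best linear transformers achieve as $n\to\infty$.**

| law of $\xi$ | $\Pi_\infty$ | optimal predictor |
|---|---|---|
| determined by its moments (bounded, Gamma) | $\Pi$ | oracle ridge |
| finite moments that do not determine it (log-normal) | infinitely many isolated atoms | oracle ridge only at those atoms |
| $\mathbb E\xi^{2k-1}<\infty=\mathbb E\xi^{2k+1}$ | $k$ atoms | oracle ridge only at those atoms |
| $\mathbb E\xi^3=\infty$ | point mass at $\mathbb E\xi$ | population-tuned ridge |

The analysis rests on one observation: the risk of a polynomial predictor is a polynomial in $\xi$, so quadrature evaluates it exactly. Section 4 turns this into a finite-sample identity and shows that the resulting bound is attained. Section 5 derives the criterion for ridge-optimality and treats further sources of task heterogeneity. Section 6 computes the optimal risk at each depth, with the formula of Anonymous (2026) as its first case.

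## 2 Related Work

Population optima of one linear-attention layer were found by Ahn et al. (2023) and Mahankali et al. (2024). Anonymous (2026) treats task-varying noise and notes that population-tuned ridge is optimal among rules linear in the labels. Theorem 4.1 extends that fact to every degree in the Gaussian model.

For deep models, Vladymyrov et al. (2024) prove that the output is linear in the query. They also construct two layers that adapt to two noise levels when $n\to\infty$ at fixed dimension. Bai et al. (2023) construct nonlinear transformers that select among finitely many penalties. Gatmiry et al. (2024) obtain depth lower bounds for noiseless regression from the growth of polynomial degree, an idea we also use. On other tasks, Barnfield et al. (2026) prove optimality of deep cross-attention, and Peng et al. (2026) analyze a loss floor of linear attention. None of these works determines the optimal risk of deep linear transformers for a general noise law.

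Best polynomial estimators are studied by Schramm & Wein (2022) and by Alghamdi & Calmon (2021), who give sufficient conditions for convergence to the Bayes risk. Moment matching is a standard source of lower bounds (Wu & Yang, 2020). The extremal property of Gauss rules for resolvents is classical (Simon, 1998; Golub & Meurant, 2010). Our quadrature step is an instance of the agreement between Galerkin projection and Gauss collocation for affinely parameterized problems (Babuška et al., 2007). Our contribution is to show that these objects give the exact risk and the optimal predictor of the architecture, although it never observes $\xi$.

## 3 Model and Background

The inputs are $\mathcal X=(x^{(1)},\dots,x^{(n+1)})$ in $\mathbb R^d$. Let $X\in\mathbb R^{n\times d}$ have the first $n$ as rows, and write $x=x^{(n+1)}$ for the query. The labels are $Y=Xw+\sqrt\xi\,\epsilon$. Put

$$S=X^\top X,\qquad b=X^\top Y,\qquad c=\|Y\|^2,\qquad K=XX^\top+\xi I_n .$$

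**Assumption 3.1 (Data).**

1. The variables $w\sim\mathcal N(0,I_d)$, $\epsilon\sim\mathcal N(0,I_n)$, $\xi\sim\Pi$ and $\mathcal X$ are independent.
2. $\Pi$ is a law on $(0,\infty)$ with finite mean $\bar\xi$.
3. For some $\kappa>0$, $\mathbb E\exp(\|x^{(i)}\|^2/\kappa)\le2$ for every $i$.

The inputs may be anisotropic, non-Gaussian and dependent, so their covariance may also vary across tasks. The usual choice $\mathcal N(0,I_d/d)$ satisfies item 3 with $\kappa=3$. The unit variance of $w$ only fixes the scale of the labels.

**Model.** The matrix $Z\in\mathbb R^{W\times(n+1)}$, of width $W\ge d+1$, has columns $(x^{(i)},Y_i)$ and $(x,0)$, padded with zeros. With $M=\operatorname{diag}(I_n,0)$, a layer is

$$Z\mapsto Z+\frac1n\sum_hP_hZMZ^\top Q_hZ ,$$

where $P_h,Q_h$ are arbitrary. The prediction $T$ is entry $(d+1,n+1)$ after $L$ layers. Let $D_L=(3^L-1)/2$. Proofs of all results are in the appendices.

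**Proposition 3.2 (Representation).** *Over all widths and numbers of heads, depth-$L$ linear transformers compute exactly the rules $x^\top f(S,b,c)$, where $f$ is a vector of polynomials of degree at most $D_L$ with no constant term.*

**Risk and the oracle.** The excess risk is $R(T)=\mathbb E(T-w^\top x)^2$, and $R(T\mid\xi)$ is its conditional version. Let $R_L^*$ be its infimum over depth-$L$ linear transformers, and let $R^*=\inf_LR_L^*$.

Ridge is $\mathrm{Rid}_\lambda=x^\top(S+\lambda I)^{-1}b$. The oracle $\mathrm{Rid}_\xi$ is the posterior mean of $w^\top x$ given $(\mathcal X,Y,\xi)$. Define a measure $\mu$ on $[0,\infty)$, of mass at most $\kappa$, by $\int\phi\,d\mu=\mathbb E[x^\top\phi(S)x]$. The oracle's conditional risk, and its risk under any noise law $\Pi'$, are

$$r(\xi)=\int\frac{\xi}{a+\xi}\,d\mu(a),\qquad R_{\rm or}(\Pi')=\int r\,d\Pi' .$$

**Gauss rules.** Let $k^*\in\{1,2,\dots,\infty\}$ be the supremum of those $k$ for which $\mathbb E\xi^{2k-1}<\infty$ and $\Pi$ has at least $k$ support points. For finite $k\le k^*$, the Gauss rule $\Pi_k$ is the unique $k$-point law sharing the moments of $\Pi$ up to order $2k-1$. Its atoms $\lambda$ are positive. Set $F_k(\xi)=\prod_\lambda(1-\xi/\lambda)$. For $k^*<k\le\infty$, set $\Pi_k=\Pi_{k^*}$ and $F_k=F_{k^*}$.

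Call $\Pi$ *determinate* if all its moments are finite and no other law on $[0,\infty)$ shares them. We use the following classical result (Stieltjes, 1894; see Van Assche, 1993, §2.1, and Berg, 2024, §3).

**Fact 3.3 (Stieltjes).** *If $k^*=\infty$, then $\Pi_k$ converges weakly to a law $\Pi_\infty$ with the same moments as $\Pi$, called the Friedrichs solution. If $\Pi$ is determinate, then $\Pi_\infty=\Pi$. Otherwise $\Pi_\infty$ consists of atoms $0<\lambda_1<\lambda_2<\cdots$ with $\sum_j1/\lambda_j<\infty$, and $F_k\to F_\infty=\prod_j(1-\xi/\lambda_j)$ locally uniformly.*

In every case, $\Pi_\infty$ is a law on $(0,\infty)$.

## 4 Exact Risk Decomposition for Linear Transformers

For finite $k$, let $\ell_\lambda$ be the Lagrange basis polynomials of the atoms of $\Pi_k$. Define *interpolated ridge* by

$$J_k=\sum_\lambda\ell_\lambda(\xi)\,\mathrm{Rid}_\lambda=x^\top h_k(S,\xi)\,b,\qquad h_k(a,\xi)=\frac{1-F_k(\xi)/F_k(-a)}{a+\xi}. \tag{1}$$

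The two expressions agree because $h_k(a,\cdot)$ is a polynomial of degree below $\deg F_k$ that equals $1/(a+\lambda)$ at each atom. Like the oracle, $J_k$ uses $\xi$.

Let $\mathcal P_k$ consist of the rules that are polynomials in $Y$ of degree at most $2k$, with coefficients that are arbitrary measurable functions of $\mathcal X$. Put $\mathcal P_\infty=\bigcup_k\mathcal P_k$.

**Theorem 4.1 (Risk identity).** *Under Assumption 3.1, $J_k$ converges in $L^2$ to a limit $J_\infty$. For every $1\le k\le\infty$ we have $R(J_k)=R_{\rm or}(\Pi_k)$, and every $T\in\mathcal P_k$ of finite risk satisfies*

$$R(T)=R_{\rm or}(\Pi_k)+\mathbb E(T-J_k)^2 . \tag{2}$$

The identity holds at every $(d,n)$. By Proposition 3.2 it gives $R_L^*\ge R_{\rm or}(\Pi_{D_L})$. With $k=\infty$ it also covers biases, positional encodings, polynomial feedforward blocks, and any nonlinear processing of the inputs alone.

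**Theorem 4.2 (Optimal risk).** *There is a sequence $\varepsilon_n\to0$, depending only on $\Pi$ and $\kappa$, such that for every $d$ and every input law in Assumption 3.1,*

$$R_{\rm or}(\Pi_\infty)\le R^*\le R_{\rm or}(\Pi_\infty)+\varepsilon_n .$$

*Consequently, any linear transformers $T_n$ with $R(T_n)-R^*\to0$ as $n\to\infty$ satisfy*

$$\mathbb E(T_n-J_\infty)^2\to0,\qquad \mathbb E\,\big|R(T_n\mid\xi)-R(J_\infty\mid\xi)\big|\to0 .$$

Thus all near-minimizers of the pretraining loss compute asymptotically the same function. No relation between $d$ and $n$ is required. In particular, the theorem covers $n\le d$, where the residual-based noise estimate of Anonymous (2026) is unavailable.

## 5 Task-Noise Adaptation: Criterion and Extensions

### 5.1 When the oracle is reached

**Corollary 5.1 (Least favourable law and criterion).** *Let Assumption 3.1 hold.*

1. *If $\Pi$ has all moments, then $R_{\rm or}(\Pi_\infty)$ is the maximum of $R_{\rm or}(\Pi')$ over the laws $\Pi'$ on $(0,\infty)$ with the same moments.*
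2. *If $\Pi_\infty=\Pi$, then $J_\infty$ is oracle ridge.*
3. *If $\Pi_\infty\ne\Pi$, then $J_\infty=x^\top h_\infty(S,\xi)b$ with $h_\infty$ as in (1), and*

$$R(J_\infty\mid\xi)=r(\xi)+F_\infty(\xi)^2\int\frac{a\,d\mu(a)}{(a+\xi)F_\infty(-a)^2}. \tag{3}$$

*In this last case $R_{\rm or}(\Pi_\infty)>R_{\rm or}(\Pi)$, unless $Xx=0$ almost surely.*

The exact criterion is therefore $\Pi_\infty=\Pi$. A law with a density meets it if and only if it is determinate. For example, Weibull laws meet it exactly when their shape parameter is at least $1/2$.

When the criterion fails, the loss is not confined to rare tasks. By (3), the optimal predictor is strictly worse than the oracle at every noise level outside a discrete set. If $\mathbb E\xi^3=\infty$, then $J_\infty=\mathrm{Rid}_{\bar\xi}$, and no linear transformer improves on population-tuned ridge at any $(d,n)$.

The prompt does contain enough information to reach the oracle, and a single saturating nonlinearity suffices to use it.

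**Proposition 5.2 (Clipping removes the gap).** *Under Assumption 3.1, the infimum of the risk over linear transformers followed by clipping to an interval is $R_{\rm or}(\Pi)+o(1)$ as $n\to\infty$. For fixed $\Pi$ and $\kappa$, this is uniform in $d$ and the input law.*

### 5.2 Several sources of heterogeneity

Now let the signal covariance vary as well. Let $\theta_0,\dots,\theta_m$ be positive variables with all moments finite, independent of each other and of $(\mathcal X,\epsilon)$. Given $\theta$, take $\xi=\theta_0$ and

$$w\sim\mathcal N(0,A(\theta)),\qquad A(\theta)=\sum_{i=1}^m\theta_iA_i,\qquad 0\preceq A_i\preceq I_d,$$

with deterministic $A_i$. The oracle is the posterior mean given $\theta$. Let $\boldsymbol\Pi_k$ be the product of the Gauss rules of the $\theta_i$, for $k\le\infty$.

**Theorem 5.3 (Independent variance components).** *Under Assumption 3.1(3), every $T\in\mathcal P_\infty$ has $R(T)\ge R_{\rm or}(\boldsymbol\Pi_\infty)$. Consider a sequence of problems with $\kappa$ and the law of $\theta$ fixed. If there are polynomials $\hat\theta_i(S,b,c)$ with $\hat\theta_i-\theta_i\to0$ in every $L^t$, $t<\infty$, then*

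$$R^*-R_{\rm or}(\boldsymbol\Pi_\infty)\to0 .$$

*Such estimators exist when $m=1$, $A_1=I_d$, the inputs are i.i.d. $\mathcal N(0,I_d/d)$, and $d/n\to\gamma\in(0,\infty)$.*

## 6 Optimal Risk at Every Depth

In this section Assumption 3.1 holds with i.i.d. $\mathcal N(0,I_d/d)$ inputs, and $d/n\to\gamma\in(0,\infty)$. Let

$$d\rho(a)=\frac1{2\pi}\sqrt{(a_+-a)(a-a_-)}\,da\quad\text{on }[a_-,a_+],\qquad a_\pm=(1\pm\gamma^{-1/2})^2 .$$

This is the limiting spectral law of $S$ weighted by $a$. Write $\rho_i=\int a^i\,d\rho$ and $m_j=\mathbb E\xi^j$.

### 6.1 The depth hierarchy

Index a vector $u$ and a matrix $H$ by the pairs of nonnegative integers with $i+j<D_L$ and $j<k^*$:

$$u_{ij}=\rho_im_j,\qquad H_{ij,i'j'}=\rho_{i+i'+1}m_{j+j'}+\rho_{i+i'}m_{j+j'+1}.$$

**Theorem 6.1 (Exact depth-$L$ risk).** *For every $L$, the matrix $H$ is positive definite and*

$$R_L^*\longrightarrow\mathcal R_L:=1-u^\top H^{-1}u .$$

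*This limit is attained with width $O(9^Ld)$ and $O(9^L)$ heads per layer. Moreover,*

$$\lim_{L\to\infty}\mathcal R_L=\lim_{n\to\infty}R^*=\mathcal R_\infty:=1-\iint\frac{d\rho(a)\,d\Pi_\infty(\xi)}{a+\xi}.$$

The index $i$ counts powers of the empirical covariance, and $j$ counts powers of the noise level. The two forms of adaptation thus draw on one degree budget, which roughly triples with each layer. For $L=1$,

$$\mathcal R_1=1-\frac1{1+\gamma+\gamma\bar\xi},$$

which is the excess risk in Proposition 4.1 of Anonymous (2026) at signal-to-noise ratio $1/\bar\xi$.

**Proposition 6.2 (Depth alone suffices).** *For every $\varepsilon>0$ there is a depth, independent of $(d,n)$, at which single-head transformers of width $d+1$ achieve limiting risk at most $\mathcal R_\infty+\varepsilon$.*

### 6.2 Log-normal noise

Anonymous (2026) measures task heterogeneity by the dispersion $\operatorname{Var}_\xi R(T\mid\xi)$ and runs adaptation experiments with log-normal noise. For that law, $F_\infty$ is a rescaling of the entire Rogers–Ramanujan function (Christiansen & Koelink, 2005).

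**Proposition 6.3 (Optimality forces unbounded dispersion).** *Let $\log\xi\sim\mathcal N(0,s^2)$ with $s>0$, and put $q=e^{-s^2}$ and $(q;q)_j=\prod_{i=1}^j(1-q^i)$. Then*

$$F_\infty(\xi)=\sum_{j\ge0}\frac{q^{j^2-j/2}(-\xi)^j}{(q;q)_j}.$$

*Any linear transformers with $R(T_n)\to\mathcal R_\infty$ have $\operatorname{Var}_\xi R(T_n\mid\xi)\to\infty$.*

By contrast, the oracle's dispersion is at most $1/4$, since $0\le r\le1$.

Those experiments use $s=1$ and $\gamma=1/2$. Numerically, the first zeros of $F_\infty$ are then about $1.17$ and $10.9$, and the limiting excess risks are as follows.

| one layer | population-tuned ridge | best linear transformer | oracle ridge |
|---|---|---|---|
| 0.57 | 0.52 | 0.47 | 0.43 |

Roughly two fifths of the gain from knowing the noise level is out of reach at any size.

## 7 Limitations and Future Work

Our results use Gaussian task vectors and noise, whereas the one-layer theory of Anonymous (2026) needs only moments. They concern population optima. We do not show that training finds these optima, and a finite pretraining set may miss the tail of $\Pi$ that shapes them.

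Theorem 4.2 does not bound the model size. Section 6 gives size information only for isotropic Gaussian inputs. The lower bounds do not cover softmax or normalization acting on the labels. Theorem 5.3 uses independence of the variance components, and we leave the dependent case open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A Proofs for Section 3

*Proof of Proposition 3.2.* Let $z\in\mathbb R^{d+1}$ denote an unpadded input token. The matrix $\Gamma=\sum_{i\le n}z^{(i)}z^{(i)\top}$ has blocks $S,b,c$. After $l$ layers each token equals $E_l(\Gamma)z$, where

$$E_{l+1}=E_l+\frac1n\sum_hP_hE_l\Gamma E_l^\top Q_hE_l .$$

Since $D_{l+1}=3D_l+1$, we get $\deg E_l\le D_l$. The constant term of $E_l$ remains the padding map, and the query's label entry is zero. The output therefore has the stated form.

Conversely, suppose that after $l$ layers separate coordinates hold $g(\Gamma)z_j$ for all $j$ and all monomials $g$ of degree at most $D_l$. This is true for $l=0$. A head whose $P$ and $Q$ each have one nonzero entry can write any multiple of $g_1g_2g_3\Gamma_{ij}z_{j'}$ into any coordinate. Every nonconstant monomial of degree at most $3D_l+1$ has the form $g_1g_2g_3\Gamma_{ij}$, so the induction continues with fresh coordinates. The last layer writes the required linear combination into coordinate $d+1$. □

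## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

First let $k$ be finite, and put $k'=\min(k,k^*)$.

*Step 1: linearization in the labels.* Given $(\mathcal X,\xi)$, we have $Y\sim\mathcal N(0,K)$. Set

$$v(\xi)=\mathbb E[\nabla_YT\mid\mathcal X,\xi].$$

Odd moments of $Y$ vanish, and moments of order $2j$ are polynomials of degree at most $j$ in $\xi$. Hence, for fixed $\mathcal X$, $v$ is a polynomial of degree below $k$.

Gaussian integration by parts gives $\mathbb E[YT\mid\mathcal X,\xi]=Kv$. So $U=T-v^\top Y$ is conditionally orthogonal to all linear functions of $Y$. It is also orthogonal to $w^\top x$, whose conditional mean given $(\mathcal X,\xi,Y)$ is linear in $Y$. Therefore

$$R(T)=\mathbb EU^2+R(v^\top Y),\qquad \mathbb E(T-J_k)^2=\mathbb EU^2+\mathbb E(v^\top Y-J_k)^2. \tag{4}$$

Finite risk gives $\mathbb E[\xi\|v\|^2]\le\mathbb E[v^\top Kv]\le\mathbb ET^2<\infty$. For almost every $\mathcal X$, the moment of $\Pi$ of order $2\deg v+1$ is thus finite. If $\Pi$ has finite support, reduce $v$ modulo the polynomial vanishing exactly on that support. In all cases we may assume $\deg v<k'$.

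*Step 2: change of noise law.* Write $J_k=v_k(\xi)^\top Y$, so that $\deg v_k<k'$. Given $(\mathcal X,\xi)$, the risk of $v^\top Y$ and the mean of $(v^\top Y-J_k)^2$ are, respectively,

$$\|X^\top v-x\|^2+\xi\|v\|^2\qquad\text{and}\qquad (v-v_k)^\top K(v-v_k).$$

Both are polynomials in $\xi$ of degree at most $2k'-1$. Their averages do not change if $\Pi$ is replaced by $\Pi_k$. Under $\Pi_k$, $J_k$ equals the posterior mean $\mathrm{Rid}_\xi$ almost surely. Pythagoras' theorem gives

$$R(v^\top Y)=R_{\rm or}(\Pi_k)+\mathbb E(v^\top Y-J_k)^2 \tag{5}$$

for every $v$ of degree below $k'$. With (4) this proves (2). Taking $v=v_k$ gives $R(J_k)=R_{\rm or}(\Pi_k)$.

*Step 3: the limit.* Taking $v=v_j$ with $j\le k$ in (5) gives

$$\mathbb E(J_j-J_k)^2=R_{\rm or}(\Pi_j)-R_{\rm or}(\Pi_k).$$

So $R_{\rm or}(\Pi_k)$ is nonincreasing and $(J_k)$ is Cauchy in $L^2$. Since $r$ is bounded and continuous on $(0,\infty)$, we have $R_{\rm or}(\Pi_k)\to R_{\rm or}(\Pi_\infty)$. Each $T\in\mathcal P_\infty$ of finite risk satisfies (2) for all large $k$, and we pass to the limit. □

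### B.2 Proof of Theorem 4.2

The lower bound follows from (2). For the upper bound, fix a finite $k\le k^*$. Constants $C_k$ depend only on $(k,\Pi,\kappa)$.

*Step 1: a noise estimate for every design.* Let $B=(XX^\top+I)^{-1}$ and

$$\hat\xi=1+\frac{Y^\top BY-n}{\operatorname{Tr}B}.$$

Since $\operatorname{Tr}(BK)=n+(\xi-1)\operatorname{Tr}B$, conditionally on $(\mathcal X,\xi)$ we have

$$\hat\xi-\xi=\frac1{\operatorname{Tr}B}\sum_{i=1}^n\beta_i(g_i^2-1).$$

Here the $g_i$ are independent standard normals, and the eigenvalues $\beta_i$ of $BK$ lie in $[0,1+\xi]$. Jensen's inequality gives $\operatorname{Tr}B\ge n/\omega$, where $\omega=1+\operatorname{Tr}(S)/n$. For each $t<\infty$, the conditional $L^t$ norm of $\hat\xi-\xi$ is therefore at most a constant times $(1+\xi)\omega/\sqrt n$.

*Step 2: substitution.* Put $\hat J_k=\sum_\lambda\ell_\lambda(\hat\xi)\mathrm{Rid}_\lambda$, which lies in $\mathcal P_k$. Conditionally, $\mathrm{Rid}_\lambda$ is a centred Gaussian with variance

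$$x^\top S(S+\xi I)(S+\lambda I)^{-2}x\le(1+\xi/\lambda)\|x\|^2 .$$

Each $\ell_\lambda$ has degree $k-1$. Taylor expansion at $\xi$ and Hölder's inequality give

$$\mathbb E[(\hat J_k-J_k)^2\mid\mathcal X,\xi]\le \frac{C_k}n(1+\xi)^{2k-1}\omega^{2k-2}\|x\|^2 .$$

We have $\mathbb E\xi^{2k-1}<\infty$, and Assumption 3.1(3) bounds all moments of $\omega$ and $\|x\|$ in terms of $\kappa$. By (2),

$$R(\hat J_k)\le R_{\rm or}(\Pi_k)+C_k/n .$$

*Step 3: approximation by transformers.* Fix $(d,n)$ and the input law. Note that

$$Y^\top BY=c-b^\top(S+I)^{-1}b,\qquad \operatorname{Tr}B=n-\operatorname{Tr}\big(S(S+I)^{-1}\big).$$

So $\hat J_k$ is a finite sum of terms $\phi(S)\,x_j\,g(b,c)$. Here $\phi$ has polynomial growth, and $g$ is a nonconstant monomial of degree at most $2k-1$ in $Y$. The quantity $\mathbb E[x_j^2g^2\mid\mathcal X]$ is bounded by a polynomial in the inputs, so it lies in $L^2$.

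By convexity, $\mathbb E\exp(\operatorname{Tr}S/(n\kappa))\le2$. Polynomials are therefore dense in $L^4$ of the law of $S$. Indeed, a function in $L^{4/3}$ that annihilates them defines a signed measure whose Fourier transform is real-analytic with zero Taylor series, so the function vanishes.

Replace each $\phi$ by a polynomial close to it in $L^4$. By Cauchy–Schwarz and Proposition 3.2, $\hat J_k$ is an $L^2$ limit of linear transformers. Hence $R^*\le R(\hat J_k)$.

*Step 4: uniformity.* The functions $a\mapsto\int\frac{\xi}{a+\xi}d\Pi_k$ are monotone on the compact interval $[0,\infty]$. They converge pointwise to the corresponding function for $\Pi_\infty$, which is continuous. The uniform distance $\delta_k$ between them thus tends to zero, and $R_{\rm or}(\Pi_k)-R_{\rm or}(\Pi_\infty)\le\kappa\delta_k$. Take $\varepsilon_n=\inf_k(\kappa\delta_k+C_k/n)$ over finite $k\le k^*$.

Finally, (2) gives $\mathbb E(T_n-J_\infty)^2\le R(T_n)-R^*+\varepsilon_n$. The claim about conditional risks follows by Cauchy–Schwarz, since $R(J_\infty)\le\kappa$. □

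## C Proofs for Section 5

### C.1 Proof of Corollary 5.1

A law $\Pi'$ with the moments of $\Pi$ has the same Gauss rules. Under $\Pi'$, the rule $J_k$ has risk $R_{\rm or}(\Pi_k)$ and cannot beat the oracle. Letting $k\to\infty$ gives $R_{\rm or}(\Pi')\le R_{\rm or}(\Pi_\infty)$. Since $\Pi_\infty$ is itself such a law, item 1 follows.

Because the oracle is a posterior mean,

$$R_{\rm or}(\Pi_\infty)-R_{\rm or}(\Pi)=\mathbb E(J_\infty-\mathrm{Rid}_\xi)^2 . \tag{6}$$

This proves item 2.

If $\Pi_\infty\ne\Pi$, then $F_k\to F_\infty$ pointwise, either by Fact 3.3 or because $k^*<\infty$. Also $F_\infty(-a)\ge1$ for $a\ge0$. The $L^2$ and pointwise limits of (1) agree, so

$$\mathrm{Rid}_\xi-J_\infty=F_\infty(\xi)\,x^\top F_\infty(-S)^{-1}(S+\xi I)^{-1}b .$$

The conditional covariance of $b$ is $S(S+\xi I)$, which gives (3).

Suppose $F_\infty=0$ held $\Pi$-almost surely. Then (6) would vanish for every input law. Taking $d=n=1$ with deterministic $x=1$ and $S=a$, the integrals of $\xi/(a+\xi)$ under $\Pi$ and $\Pi_\infty$ would agree for all $a>0$. Uniqueness of the Stieltjes transform would give $\Pi=\Pi_\infty$, a contradiction. So the gap is positive whenever $\mu$ charges $(0,\infty)$, that is, whenever $\mathbb E\|Xx\|^2>0$. □

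### C.2 Proof of Proposition 5.2

No rule beats the oracle, so only the upper bound needs proof. Fix a clipping level $\tau$ and a large $\Lambda$. The law of $\xi$ conditioned on $\xi\le\Lambda$ is determinate. Choose $T$ nearly optimal for it by Theorem 4.2.

Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$, and put $\zeta=w^\top x$. Then

$$|[T]_\tau-\zeta|\le|T-\zeta|+|\zeta-[\zeta]_\tau|,\qquad \mathbb E(\zeta-[\zeta]_\tau)^2\le\frac{\mathbb E\zeta^4}{\tau^2}\le\frac{C^2}{\tau^2},$$

where $C$ depends only on $\kappa$. Splitting according to whether $\xi\le\Lambda$,

$$R([T]_\tau)\le\Big(\sqrt{R_{\rm or}(\Pi)+o(1)}+C/\tau\Big)^2+2(\tau^2+\kappa)\,\Pi(\xi>\Lambda).$$

Let $n$, then $\Lambda$, then $\tau$ tend to infinity. □

### C.3 Proof of Theorem 5.3

*Step 1: the identity.* Write $O_\theta$ for the oracle and $r(\theta)$ for its conditional risk. Let $J_k=\sum_\lambda\ell_\lambda(\theta)O_\lambda$, using the tensor Lagrange basis on the atoms of $\boldsymbol\Pi_k$.

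The covariance $K(\theta)=XA(\theta)X^\top+\theta_0I$ is linear in $\theta$. Step 1 of Appendix B.1 therefore gives (4), with $v$ of degree below $k$ in each $\theta_i$. In each finitely supported variable we reduce $v$ as before.

The conditional risk of $v^\top Y$ is

$$(X^\top v-x)^\top A(\theta)(X^\top v-x)+\theta_0\|v\|^2. \tag{7}$$

This expression and $(v-v_k)^\top K(v-v_k)$ have degree at most $2k_i-1$ in $\theta_i$, where $k_i$ is the number of atoms of the $i$th rule. By independence, the product rule integrates both exactly. So (2) and (5) hold with $\boldsymbol\Pi_k$ for every finite $k$.

*Step 2: passage to the limit.* For fixed $v$, (7) is linear in $\theta$ with nonnegative coefficients. Hence

$$r(\theta')\le\max_i(\theta_i'/\theta_i)\,r(\theta),\qquad r(\theta)\le\kappa\|\theta\|_1 .$$

Over all problems, the functions $r$ are thus equicontinuous on $(0,\infty)^{m+1}$ and share a linear bound. The laws $\boldsymbol\Pi_k$ converge weakly on that set and have bounded second moments. It follows that $R_{\rm or}(\boldsymbol\Pi_k)\to R_{\rm or}(\boldsymbol\Pi_\infty)$ uniformly over problems. This proves the lower bound.

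*Step 3: attainment.* Conditionally, $O_\lambda$ is a centred Gaussian with variance at most $\max_i(\theta_i/\lambda_i)\,x^\top A(\lambda)x$. It is thus bounded in $L^4$ along the sequence. For fixed $k$, the rule $\hat J_k=\sum_\lambda\ell_\lambda(\hat\theta)O_\lambda$ satisfies $\hat J_k-J_k\to0$ in $L^2$.

With $A=A(\lambda)$,

$$O_\lambda=x^\top A^{1/2}(A^{1/2}SA^{1/2}+\lambda_0I)^{-1}A^{1/2}b .$$

The matrix here is a bounded function of $S$, so Step 3 of Appendix B.2 gives $R^*\le R(\hat J_k)$. Take the limit along the sequence, and then let $k\to\infty$.

*Step 4: the example.* Use moment estimators as in Dicker (2014):

$$\hat\theta_1=\frac{d(\|b\|^2-c)}{n^2},\qquad \hat\theta_0=\frac cn-\hat\theta_1 .$$

Given $(X,\theta)$, the Gaussian quadratic forms $c/n$ and $\|b\|^2/n$ have means $\theta_1\operatorname{Tr}S/n+\theta_0$ and $(\theta_1\operatorname{Tr}S^2+\theta_0\operatorname{Tr}S)/n$. Their $L^t$ fluctuations are $O((1+\|S\|)^2\|\theta\|_1/\sqrt n)$. All moments of $\|S\|$ stay bounded, while $\operatorname{Tr}S/n\to1$ and $\operatorname{Tr}S^2/n\to1+1/\gamma$ in every $L^t$. Both estimators therefore converge as required. □

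## D Proofs for Section 6

Let $a_1,\dots,a_d$ be the eigenvalues of $S$, and put $\rho_S=d^{-1}\sum_ia_i\delta_{a_i}$. We use two standard facts about Gaussian matrices (Bai & Silverstein, 2010). All moments of $\|S\|$ stay bounded, and each moment of $\rho_S$ converges to that of $\rho$ in probability and in mean.

### D.1 Proof of Theorem 6.1

Let $\mathcal V_L$ be the span of the monomials $a^i\xi^j$ with $i+j<D_L$ and $j<k^*$. Define

$$\Phi(p,\rho)=1+\iint\big[(a+\xi)p(a,\xi)^2-2p(a,\xi)\big]\,d\rho(a)\,d\Pi(\xi).$$

Given $X$, the rule $x^\top p(S,\xi)b$ has risk $\Phi(p,\rho_S)$. If $p\in\mathcal V_L$ vanishes $\rho\otimes\Pi$-almost everywhere, then for almost every $a$ the polynomial $p(a,\cdot)$ has more zeros than its degree, so $p=0$. Hence $H\succ0$ and $\min_{\mathcal V_L}\Phi(\cdot,\rho)=\mathcal R_L$.

*Step 1: symmetrization.* Let $T=x^\top f(S,b,c)$ have finite risk and $\deg f\le D_L$. For orthogonal $O$, replacing $f$ by $Of(O^\top SO,O^\top b,c)$ preserves the risk. Averaging over Haar measure increases neither the degree nor, by convexity, the risk. We may therefore assume that $f$ is equivariant.

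*Step 2: linearization preserves total degree.* Expectations in this step are conditional on $(X,\xi)$. We have

$$\nabla_Yf=(\partial_bf)X^\top+2(\partial_cf)Y^\top,\qquad \mathbb E[gY^\top]=\mathbb E[\nabla_Yg]K,\qquad X^\top K=(S+\xi I)X^\top .$$

Iterating these gives $\mathbb E\nabla_Yf=NX^\top$, where

$$N=\sum_{j\ge0}2^j\,\mathbb E[\partial_b\partial_c^jf]\,(S+\xi I)^j .$$

By (4), $R(T)\ge R(x^\top Nb)$.

The cumulant generating function of $(b,c)$ at $(\alpha,t)$ is

$$-\tfrac12\log\det(I-2tK)+\tfrac12\alpha^\top X^\top K(I-2tK)^{-1}X\alpha .$$

Each joint cumulant of order $e$ is thus a multiple of an entry of $S(S+\xi I)^{e-1}$, or of

$$\operatorname{Tr}K^e=\operatorname{Tr}(S+\xi I)^e+(n-d)\xi^e .$$

So moments of order $e$ are polynomials of degree at most $e$ in $(S,\xi)$. Since $\partial_b\partial_c^jf$ has degree at most $D_L-1-j$, the matrix $N$ is a polynomial in $(S,\xi)$ of degree below $D_L$.

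*Step 3: reduction to two variables.* We have $N(O^\top SO,\xi)=O^\top N(S,\xi)O$ whenever $S=X^\top X$. Averaging $N$ over $O$ makes this a polynomial identity without changing those values.

For diagonal $S$, sign changes force $N$ to be diagonal. Permutations show that $N_{ii}$ is one polynomial, the same for all $i$, in $a_i$, $\xi$ and the remaining eigenvalues, and that it is symmetric in the latter. Express it through the power sums $\operatorname{Tr}S^j-a_i^j$. This gives $N=p_S(S,\xi)$, where $p_S(a,\xi)$ has total degree below $D_L$ and coefficients depending on $S$.

Finite risk forces the coefficient of $\xi^j$ in $p_S$ to vanish at all positive eigenvalues whenever $m_{2j+1}=\infty$. We delete these terms. If $\Pi$ has finite support, we reduce in $\xi$ as in Appendix B.1. Neither operation changes the rule or raises the total degree, so we may take $p_S\in\mathcal V_L$.

*Step 4: lower bound.* We have shown that

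$$R_L^*\ge\mathbb E\inf_{p\in\mathcal V_L}\Phi(p,\rho_S).$$

The infimum lies in $[0,1]$ and depends on finitely many moments of $\rho_S$. Since $H\succ0$, it is continuous at the moments of $\rho$. Bounded convergence gives $\liminf R_L^*\ge\mathcal R_L$.

*Step 5: upper bound.* Let $p\in\mathcal V_L$ have degree $j_0$ in $\xi$, and put $\check\xi=c/n-1$. By Proposition 3.2, $T_p=x^\top p(S,\check\xi)b$ is a depth-$L$ transformer. Write

$$\check\xi-\xi=\Big(\frac{\|Xw\|^2}n-1\Big)+\frac{2\sqrt\xi\,\epsilon^\top Xw}n+\xi\Big(\frac{\|\epsilon\|^2}n-1\Big).$$

Given $\xi$, this has $L^t$ norm $O((1+\xi)/\sqrt n)$. Also $\|S^ib\|/\sqrt d$ has $L^t$ norm $O(\sqrt{1+\xi})$. By Hölder's inequality,

$$\mathbb E\big(T_p-x^\top p(S,\xi)b\big)^2\le \frac Cn\,\mathbb E(1+\xi)^{2j_0+1}\to0. \tag{8}$$

Hence $R(T_p)\to\Phi(p,\rho)$, and we choose the minimizing $p$.

*Step 6: size.* For a token $(x',y')$, store after layer $l$ the registers

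$$V_{ij}=c^jS^ix',\qquad U_{0j}=c^jy',\qquad U_{ij}=c^jb^\top S^{i-1}x'\ \ (i\ge1),\qquad i+j\le D_l .$$

With sums over demonstrations, one head computes $(\sum VV'^\top)V''$ or $(\sum UV'^\top)V''$. The result is the register of type $V$ or $U$ whose index is the sum of the three indices plus $(1,0)$. Registers with $i=0$ arise by multiplying $V_{0j''}$ or $U_{0j''}$ by $\sum U_{0j}U_{0j'}=c^{j+j'+1}$. Thus each register with $i+j\le3D_l+1$ costs one head. The last layer writes $T_p$, a combination of the $U_{ij}$ with $i\ge1$, into coordinate $d+1$. There are $O(9^L)$ registers, each of dimension at most $d$.

*Step 7: infinite depth.* Theorem 4.2 and bounded convergence give $R^*\to\mathcal R_\infty$. So the nonincreasing sequence $\mathcal R_L$ is bounded below by $\mathcal R_\infty$. Exactness of the Gauss rule gives

$$\Phi(h_k,\rho)=1-\iint\frac{d\rho\,d\Pi_k}{a+\xi}\longrightarrow\mathcal R_\infty .$$

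In $h_k=\sum_\lambda\ell_\lambda(\xi)/(a+\lambda)$, approximate each $1/(a+\lambda)$ uniformly on $[a_-,a_+]$ by a polynomial. The result lies in $\mathcal V_L$ for large $L$, which proves $\mathcal R_L\to\mathcal R_\infty$. □

### D.2 Proof of Proposition 6.2

Choose $p$ in some $\mathcal V_L$ with $\Phi(p,\rho)<\mathcal R_\infty+\varepsilon$. We use the first two rows $r_1,r_2\in\mathbb R^{n+1}$ of $Z$ as work space, following the register technique of Ben-Or & Cleve (1992). Let $y$ be the label row. Tildes denote quantities formed from features $3,\dots,d$. Define

$$\mathcal Kv=\begin{pmatrix}\tilde X\\ \tilde x^\top\end{pmatrix}\tilde X^\top v_{1:n}.$$

Let $v=Z^\top\beta$ be a fixed linear combination of rows. While rows $3,\dots,d+1$ are unchanged, one head can add either $\mathcal Kv$ or $cv$ to any row $o$. For $\mathcal Kv$, take $P=ne_o\beta^\top$ and let $Q$ project onto coordinates $3,\dots,d$. For $cv$, take $P=ne_oe_{d+1}^\top$ and $Q=e_{d+1}\beta^\top$.

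Let $g$ be a scalar multiple of a nonconstant monomial in $(\mathcal K,c)$. We claim that $gy$ can be added to $r_1$ or $r_2$, with no other net change, in a number of layers depending only on $\deg g$. Degree one was just shown. For $G\in\{\mathcal K,c\}$, the sequence

$$r_1\leftarrow r_1-Gr_2,\quad r_2\leftarrow r_2+gy,\quad r_1\leftarrow r_1+Gr_2,\quad r_2\leftarrow r_2-gy$$

adds $Ggy$ to $r_1$. The case of $r_2$ is symmetric, and the claim follows by induction.

Write $p(a,c/n-1)=p_0+p_1(a,c)$, where $p_0$ is the constant term. Add $\delta^{-1}p_1(\mathcal K,c)y$ to $r_1$, and then add $\mathcal K(\delta r_1+p_0y)$ to $y$. The output is

$$\tilde x^\top p(\tilde S,\check\xi)\tilde X^\top Y+\delta\,\tilde x^\top\tilde X^\top Xe_1 .$$

Choose $\delta=\delta(d,n)$ so small that the second term tends to zero in $L^2$. As in (8), replace $\check\xi$ by $\xi$.

The two omitted features contribute $2/d$ to the variance of the target. They contribute to $Y$ a vector whose norm is bounded in every $L^t$, which changes the output by $O(d^{-1/2})$ in $L^2$. Since $\tilde S$ has the same limiting spectrum as $S$, the risk tends to $\Phi(p,\rho)$. □

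### D.3 Proof of Proposition 6.3

The log-normal law is indeterminate (Stieltjes, 1894), with moments $m_l=q^{-l^2/2}$. The $q$-binomial theorem gives

$$\mathbb E\Big[\xi^l\sum_{j=0}^k\binom kj_qq^{j^2-j/2}(-\xi)^j\Big]=q^{-l^2/2}\prod_{i=0}^{k-1}(1-q^{i-l})=0\qquad(0\le l<k).$$

The sum is therefore the $k$th orthogonal polynomial normalized to equal one at zero, which is $F_k$. Letting $k\to\infty$ gives the series.

For $\xi=q^{1/2-2N}z$ with $z>0$ and $N$ a positive integer,

$$F_\infty(\xi)=q^{-N^2}(-z)^N\sum_{l\ge-N}\frac{q^{l^2}(-z)^l}{(q;q)_{N+l}} .$$

As $N\to\infty$, the last sum converges locally uniformly to a nonzero Laurent series in $z$. For large $N$ it is thus bounded away from zero on some fixed interval. Hence $|F_\infty(\xi)|\ge e^{s^2N^2-O(N)}$ on a set of $\Pi$-probability $e^{-2s^2N^2-O(N)}$. It follows that

$$\mathbb E\big[F_\infty(\xi)^4/(1+\xi)^2\big]=\infty .$$

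By (3), the bound $a+\xi\le(1+a)(1+\xi)$ and convergence of the spectrum, there is $c_0>0$ with

$$R(J_\infty\mid\xi)\ge c_0F_\infty(\xi)^2/(1+\xi)$$

for all large $n$. By Theorem 4.2, every subsequence has a further subsequence along which $R(T_n\mid\xi)-R(J_\infty\mid\xi)\to0$ almost surely. Fatou's lemma then gives $\mathbb E[R(T_n\mid\xi)^2]\to\infty$. The means $R(T_n)$ stay bounded, so the variances diverge. □
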